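# The uniqueness threshold is the exact limit of convex ℓ₁ neighborhood selection for Ising ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bento and Montanari showed that $\ell_1$-regularized logistic regression stops recovering Ising graphs of maximum degree $\Delta$ at a coupling of order $1/\Delta$. They noted that this breakdown resembles the phase transition without coinciding with it. We ask how far the method can go if its loss function is chosen freely. For convex calibrated losses and couplings at most $\theta$, the answer is exactly the uniqueness threshold $(\Delta-1)\tanh\theta=1$, for every $\Delta\ge3$. Below it, the exponential loss recovers every zero-field ferromagnet with no thresholding step. Above it, a single model defeats all such losses, at all penalties and sample sizes. We also find the rate at which the sample complexity diverges at the threshold. With external fields, the limit moves to Dobrushin's threshold $\Delta\tanh\theta=1$. Without convexity, the zero-field barrier disappears.

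## 1 Introduction and main results

Let $G=(V=[p],E)$ be a graph. A *ferromagnetic Ising model* on $G$ is a distribution

$$\mu(x)=\frac1Z\exp\Big\{\sum_{(i,j)\in E}\theta_{ij}x_ix_j+\sum_{i\in V}h_ix_i\Big\},\qquad x\in\{+1,-1\}^p,$$

with positive couplings $\theta_{ij}$. Fix $\Delta\ge3$. We write $\mathcal F(\Delta,\alpha,\theta)$ for the class of models with maximum degree at most $\Delta$, couplings in $[\alpha,\theta]$ and $h=0$. External fields appear only in Section 2.3 and its proofs.

The standard way of learning $G$ from $n$ i.i.d. samples is due to Ravikumar, Wainwright and Lafferty [RWL]. Each spin $x_r$ is regressed on the others, with logistic loss and an $\ell_1$ penalty. The support of the solution estimates the neighborhood $\partial r$.

Bento and Montanari [BM] studied this method when all couplings equal $\theta$. They proved that it succeeds for $\theta\le K_1/\Delta$ and can fail for $\theta>K_2/\Delta$, with unspecified constants. They compared this behavior with the *uniqueness threshold*

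$$\theta_{\rm uniq}(\Delta)=\operatorname{atanh}\frac1{\Delta-1},$$

which is the critical point of the infinite $\Delta$-regular tree. The failure points they computed for particular graphs lie on both sides of $\theta_{\rm uniq}$.

The logistic loss is only one of many losses that estimate the couplings consistently. It is therefore unclear how much of this picture is due to the Ising model and how much to the loss. This leads to our question.

> *Up to which coupling can $\ell_1$-regularized regression recover every ferromagnet of degree at most $\Delta$, if we may choose the loss?*

For convex losses the answer is $\theta_{\rm uniq}(\Delta)$ itself. Throughout, we put

$$t=\tanh\theta,\qquad \gamma=1-(\Delta-1)t,\qquad \kappa=\frac{\Delta t}{1+(\Delta-1)t^2}.$$

### 1.1 A toy example

Consider the graph $K_{2,\Delta}$ of [BM, Section 1.1], in which two non-adjacent hubs $r,i$ are joined to a common set $S$ of $\Delta$ vertices. Put coupling $\theta$ on the edges at $i$, and a much weaker coupling $\alpha$ on the edges at $r$. To first order in $\alpha$,

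$$\mathbb E\,x_rx_i\approx\alpha\Delta t,\qquad \mathbb E\,x_rx_s\approx\alpha\big(1+(\Delta-1)t^2\big)\quad(s\in S).$$

The ratio of these two quantities is $\kappa$, and

$$1-\kappa=\frac{(1-t)\gamma}{1+(\Delta-1)t^2}.\tag{1}$$

So the false neighbor overtakes the true ones precisely at $\theta_{\rm uniq}$, on a graph with only $\Delta+2$ vertices. The regression at $r$ probes the loss only near the origin, which suggests that no loss can help. We will prove this, and also that no other ferromagnet is worse once the loss is well chosen.

### 1.2 Outline of the paper

Section 2 defines the estimators and states the results. Section 3 contains the proofs, with two routine lemmas left to the appendices.

The positive result combines two facts. With the exponential loss, the population gradient is proportional to a vector of correlations in a modified Ising model, which remains ferromagnetic along the regularization path. Below $\theta_{\rm uniq}$, ferromagnetic correlations obey a maximum principle. Together these control the optimality conditions directly, and no Hessian has to be inverted.

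### 1.3 Further related work

The exponential loss was introduced for this problem by Vuffray, Misra, Lokhov and Chertkov under the name *interaction screening* [VMLC, LVMC]. The observation that it modifies the couplings at $r$ is theirs. Their algorithm discards small coefficients after the optimization. With such a step, or by other methods, graphs can be learned at all temperatures [Br, VMLC, KM, WSD]. Non-convex penalties are another remedy [XZC, LW]. Our subject, as in [RWL, BM], is the support of the $\ell_1$ solution itself.

Guarantees for that support usually assume an incoherence condition [ZY, RWL]. For Gaussian models, Meinshausen and Bühlmann [MB] note that diagonal dominance of the precision matrix implies it. The closest Ising result is by Meng, Obuchi and Kabashima [MOK]. They show that the Lasso works up to $\theta_{\rm uniq}$ on random regular graphs with equal couplings, and they assume incoherence for other tree-like graphs. For arbitrary graphs, we know of no earlier guarantee beyond the range $\theta\le K_1/\Delta$ of [BM].

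Our positive proof is a variant of the primal–dual witness method of [RWL]. Inequality (6) below belongs to the family of local inequalities of Krinsky–Emery, Simon and Lieb [KE, Si, Li]. Its coefficients are those of the Bethe Hessian, which is used to bound correlations in [SKZ]. We prove the inequality but do not claim it as new.

## 2 Results

### 2.1 The estimators

Let $\varphi$ be a $C^2$ loss with $\varphi'<0$, normalized by $\varphi'(0)=-1$. We call it *calibrated* if, for every $h$, the function $z\mapsto e^h\varphi(z)+e^{-h}\varphi(-z)$ is stationary at $z=h$. This says that the loss correctly estimates the field acting on a spin; see [RW] for the general theory. Equivalently,

$$\psi(z):=-\varphi'(z)=\rho(z)e^{-z},\qquad \rho\text{ even and positive},\quad\rho(0)=1 .$$

A calibrated loss is convex if and only if $|\rho'|\le\rho$. In that case

$$e^{-|z|}\le\rho(z)\le e^{|z|}.\tag{2}$$

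The logistic loss has $\rho=1/\cosh$. The exponential loss $\varphi(z)=e^{-z}$ has $\rho=1$.

> **Regularized Regression** (samples $\{x^{(\ell)}\}$, loss $\varphi$, penalty $\lambda$)
>
> 1. For each $r\in V$, minimize over $w\in\mathbb R^{V\setminus r}$
> $$\frac1n\sum_{\ell=1}^n\varphi\big(x_r^{(\ell)}\langle w,x^{(\ell)}\rangle\big)+\lambda\sum_{j\in V\setminus r}|w_j|.$$
> 2. Return the support of the minimizer as the neighborhood of $r$.

A minimizer is *correct* if $w_j>0$ for $j\in\partial r$ and $w_j=0$ for all other vertices $j$. The algorithm *succeeds* if all $p$ regressions return correct minimizers. This is the criterion used in [RWL] and in the proofs of [BM].

### 2.2 The threshold for convex losses

**Theorem 2.1.** *Let $\theta<\theta_{\rm uniq}(\Delta)$, $\mu\in\mathcal F(\Delta,\alpha,\theta)$ and $\delta\in(0,1)$. Use the exponential loss. With probability at least $1-\delta$, the following hold simultaneously for all $r$ and all*

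$$\lambda\ge\frac{90}{\gamma}\sqrt{\frac{\log(2p/\delta)}n}.$$

*(i) Every minimizer is nonnegative and supported in $\partial r$.*

*(ii) If also $\lambda\le\alpha/4$, the minimizer is unique and correct.*

*In particular, $n\ge360^2(\gamma\alpha)^{-2}\log(2p/\delta)$ samples suffice.*

Every algorithm needs order $\alpha^{-2}\log p$ samples [SW], so the bound is optimal for fixed $\gamma$, uniformly in $\Delta$. For comparison, [BM] requires order $\Delta\theta^{-2}\log p$ samples in its smaller range. The bound of [VMLC], which uses thresholding, is of order $\Delta^3\alpha^{-2}\log p$ here.

For the converse we give the algorithm an oracle. Let $P_{\rm orac}(n)$ be the probability that, for every vertex $r$, *some* convex calibrated loss and *some* $\lambda\ge0$ admit a correct minimizer. Both choices may depend on the vertex, the samples and the true model.

Let $\mu_{p,\alpha,\theta}$ consist of $m=\lfloor p/(\Delta+2)\rfloor$ disjoint copies of the toy example, together with isolated vertices.

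**Theorem 2.2.** *Let $\theta>\theta_{\rm uniq}(\Delta)$. There are $\alpha\in(0,\theta]$ and $q>0$, depending only on $\Delta$ and $\theta$, such that under $\mu_{p,\alpha,\theta}$*

$$P_{\rm orac}(n)\le(1-q)^m\qquad\text{for all }p\text{ and all }n\ge1 .$$

The same models show that no convex calibrated loss avoids the factor $\gamma^{-2}$ in Theorem 2.1.

**Theorem 2.3.** *Let $\theta<\theta_{\rm uniq}(\Delta)$, $p\ge p_0(\Delta,\theta)$ and $0<\alpha\le\alpha_0(\Delta,\theta,p)$. Under $\mu_{p,\alpha,\theta}$,*

$$P_{\rm orac}(n)\le e^{-\sqrt p}\qquad\text{for all }1\le n\le\frac{\log p}{16\gamma^2\alpha^2}.$$

Thus, for fixed $\delta$, large $p$ and small $\alpha$, the best worst-case sample complexity in this family is $(\gamma\alpha)^{-2}\log p$ up to numerical constants. The exponential loss attains it.

These converses use unequal couplings. In the equal-coupling model of [BM], with a vanishing penalty as assumed there, the threshold of the exponential loss is still $\theta_{\rm uniq}$. That of the logistic loss is strictly smaller.

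**Proposition 2.4.** *Put coupling $\theta$ on every edge of $K_{2,\Delta}$, and let $\lambda_n\to0$. If $\theta>\theta_{\rm uniq}$, the exponential loss succeeds with probability at most $1/2+o(1)$ as $n\to\infty$. For some $c_\Delta>0$, the same holds for the logistic loss whenever $\theta>\theta_{\rm uniq}-c_\Delta$.*

For $\Delta=3$, the calculation behind the logistic case appears in [BM, Appendix D].

### 2.3 External fields

When fields are present, we add a constant regressor $x_0=1$ with an unpenalized coefficient $w_0$. The question again has an exact answer, which is now Dobrushin's threshold.

**Theorem 2.5.** *Consider regression with an intercept, for models with degree at most $\Delta$, couplings in $[\alpha,\theta]$ and fields $|h_i|\le H$ of arbitrary signs.*

*(a) Suppose $\Delta t<1$. There are $C,c>0$, depending only on $H$, such that the exponential loss succeeds with probability at least $1-\delta$ whenever*

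$$\frac{C}{1-\Delta t}\sqrt{\frac{\log(2p/\delta)}n}\le\lambda\le c\alpha .$$

*(b) Suppose $\Delta t>1$. There are $H,\alpha,q>0$, depending only on $\Delta$ and $\theta$, and for every $p$ a model in this class, such that $P_{\rm orac}(n)\le(1-q)^m$ for all $n\ge1$.*

### 2.4 Non-convex losses

Convexity cannot be dropped from Theorem 2.2. Consider the calibrated losses with $\rho(z)=\cosh(Kz)$, $K\ge0$. They are convex exactly when $K\le1$.

**Theorem 2.6.** *Let $0<\alpha\le\theta$ be arbitrary, and choose $K$ so that*

$$2^{1+\Delta/2}e^{-K\alpha}<1-\tanh(\Delta\theta).$$

*Use $\rho(z)=\cosh(Kz)$, with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. For every fixed $\mu\in\mathcal F(\Delta,\alpha,\theta)$, with probability tending to one, each regression has a unique global minimizer and it is correct.*

The $\ell_1$ penalty is therefore compatible with recovery at every temperature. We make no claim about the cost of computing these minimizers.

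Our results do not treat the boundary cases $\gamma=0$ and $\Delta t=1$. The converses do not cover uncalibrated losses, such as the square loss, or post-processing of the regressions.

## 3 Proofs

### 3.1 Notation and preliminary remarks

We use two classical facts about ferromagnets [FV, Chapter 3].

* **Griffiths' inequalities.** At zero field, $\mathbb E\prod_{j\in U}x_j$ is nonnegative and nondecreasing in each coupling, for every $U\subseteq V$.
* **The FKG inequality.** For arbitrary fields, any two nondecreasing functions of the spins have nonnegative covariance. As a consequence, the conditional mean of a spin is nondecreasing in the spins conditioned on.

Fix $r$, and set $S=\partial r$ and $y_j=x_rx_j$. Let $w^*$ be the true parameter: $w_j^*=\theta_{rj}$ for $j\in S$, zero at other vertices, and $w_0^*=h_r$ if there is an intercept. The negative gradients of the population and empirical losses are

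$$g_j(w)=\mathbb E\,y_j\psi(\langle w,y\rangle),\qquad\hat g_j(w)=\hat{\mathbb E}\,y_j\psi(\langle w,y\rangle).$$

A correct minimizer satisfies

$$\hat g_s=\lambda\quad(s\in S),\qquad|\hat g_j|\le\lambda\quad(j\notin S),\qquad\hat g_0=0\ \text{ if there is an intercept}.\tag{3}$$

Let $\nu$ be the Ising model obtained by deleting $r$ and its edges, and let $Z_r=\mathbb E_\nu\cosh\langle w^*,x\rangle$. For any function $f$ of the spins other than $x_r$, summing over $x_r$ gives

$$\mathbb E\big[x_rf\,\psi(\langle w,y\rangle)\big]=Z_r^{-1}\,\mathbb E_\nu\big[f\,\rho(\langle w,x\rangle)\sinh\langle w^*-w,x\rangle\big].\tag{4}$$

Let $\mathbb E_w$ denote expectation in the model whose parameters at $r$ are $w^*-w$, all others being unchanged. For the exponential loss,

$$g_j(w)=L(w)\,\mathbb E_w[x_rx_j],\qquad L(w):=\frac{\mathbb E_\nu\cosh\langle w^*-w,x\rangle}{Z_r}\ge\frac1{\cosh\|w^*\|_1}.\tag{5}$$

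### 3.2 Success of the exponential loss

We need two lemmas. The first is the maximum principle. A maximum over the empty set is taken to be zero.

**Lemma 3.1.** *Consider a ferromagnet with degree at most $\Delta$ and couplings at most $\theta$. Let $T$ be the neighborhood of $r$, and put $C_j=\operatorname{Cov}(x_r,x_j)\ge0$.*

*(a) If the fields vanish and $\theta<\theta_{\rm uniq}$, then $C_j\le\kappa\max_{s\in T}C_s$ for all $j\notin T\cup\{r\}$.*

*(b) If the fields are arbitrary and $\Delta t<1$, the same holds with $\Delta t$ in place of $\kappa$.*

The second lemma is proved in Appendix A.

**Lemma 3.2.** *Use the exponential loss, with or without an intercept, and fix $R>0$. With probability at least $1-\delta$, for all $r$, all $j$ and all $w$ with $\|w\|_1\le R$,*

$$|\hat g_j(w)-g_j(w)|\le e^R\sqrt{\frac{2(R+2)\log(2p/\delta)}n}.$$

**Proof of Theorem 2.1.** We have $t<1/2$ and

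$$\|w^*\|_1\le\Delta\theta_{\rm uniq}=\frac\Delta2\log\frac\Delta{\Delta-2}\le\frac32\log3<1.65 .$$

Work on the event of Lemma 3.2 with $R=1.65$. The error there is at most $\eta:=15\sqrt{\log(2p/\delta)/n}$, and by assumption $\lambda\ge6\eta/\gamma$. By (1), $1-\kappa\ge\gamma(1-t)/(1+t)\ge\gamma/3$. Hence $(1-\kappa)\lambda\ge2\eta$, which gives

$$\kappa(\lambda+\eta)+\eta<\lambda .$$

Let $\hat w$ be any minimizer of the objective over the box

$$B=\{w:\ 0\le w_s\le w_s^*\text{ for }s\in S,\quad w_j=0\text{ for }j\notin S\}.$$

Gradients below are evaluated at $\hat w$. The model $\mathbb E_{\hat w}$ is a zero-field ferromagnet, in which $r$ has neighborhood $T=\{s\in S:\hat w_s<w_s^*\}$. By (5), every $g_j$ is nonnegative, so $\hat g_j\ge-\eta>-\lambda$.

For $s\in T$, the coordinate $w_s$ can be increased within $B$. Therefore $\hat g_s\le\lambda$ and $g_s\le\lambda+\eta$. Lemma 3.1(a) and (5) now give

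$$\hat g_j\le\kappa(\lambda+\eta)+\eta<\lambda\qquad\text{for all }j\notin T .$$

If some $s$ belonged to $S\setminus T$, then $\hat w_s=w_s^*>0$ could be decreased within $B$. This would force $\hat g_s\ge\lambda$, a contradiction. So $T=S$.

It follows that $|\hat g_j|\le\lambda$ for all $j$, strictly for $j\notin S$, and that $\hat g_s=\lambda$ whenever $\hat w_s>0$. These are the optimality conditions of the unconstrained convex problem, so $\hat w$ is a global minimizer.

Since $\varphi$ is strictly convex, all global minimizers have the same fitted values $\langle w,y^{(\ell)}\rangle$. They therefore have the same gradient and the same $\ell_1$ norm. A nonzero coordinate requires $\hat g_j=\lambda\operatorname{sign}(w_j)$, and (i) follows.

Now let $\lambda\le\alpha/4$, and suppose $\hat w_s=0$ for some $s\in S$. Griffiths' inequalities give $\mathbb E_{\hat w}[x_rx_s]\ge\tanh\alpha\ge0.9\alpha$. Also $L(\hat w)\ge1/\cosh1.65>1/3$. Hence $g_s\ge0.3\alpha$, which contradicts $g_s\le\lambda+\eta\le7\alpha/24$. Thus every minimizer over $B$ lies in the relative interior of $B$, and is correct.

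Finally, suppose $w'\ne\hat w$ is another global minimizer. The line through $\hat w$ and $w'$ consists of vectors supported in $S$. Along it, the fitted values and $\sum_sw_s$ are constant. The objective is then constant on the part of the line inside $B$, which reaches the relative boundary. This contradiction proves (ii). ∎

**Proof of Theorem 2.5(a).** Here $\Delta\theta<2$. Enlarge $B$ by allowing $|w_0|\le H+3$, and let $\eta$ be the error in Lemma 3.2 for $R=H+5$. Choose $C$ so that the hypothesis gives $(1-\Delta t)\lambda\ge4\eta$. By (5), $L\ge L_0:=1/\cosh(H+2)$.

Let $\hat w$ minimize the objective over $B$. If $\hat w_0=H+3$, the local field at $r$ in the model $\mathbb E_{\hat w}$ is always at most $-1$. For small $c$, this gives $\hat g_0\le-L_0\tanh1+\eta<0$, so decreasing $w_0$ lowers the objective. The other endpoint is excluded in the same way. Hence $\hat g_0=0$ and $|g_0|\le\eta$. Consequently

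$$u_j:=L(\hat w)\operatorname{Cov}_{\hat w}(x_r,x_j)=g_j-g_0\,\mathbb E_{\hat w}x_j$$

satisfies $u_j\ge0$ and $|u_j-\hat g_j|\le2\eta$.

Repeat the previous proof with $(u_j,2\eta,\Delta t)$ in place of $(g_j,\eta,\kappa)$, using Lemma 3.1(b). The only step that changes is the lower bound when $\hat w_s=0$.

By FKG and the law of total covariance, $\operatorname{Cov}_{\hat w}(x_r,x_s)$ is at least the mean conditional covariance given all other spins. Conditionally, $(x_r,x_s)$ is a two-spin model with coupling $\theta_{rs}$ and fields bounded by $2H+5$. Its covariance is $8\sinh(2\theta_{rs})/z^2$, where $z\le4e^{4H+11}$ is its partition function. So $u_s\ge c'(H)\alpha$ with $c'(H)>0$. For small $c$, this contradicts $u_s\le\lambda+2\eta\le\frac32c\alpha$. ∎

#### 3.2.1 Proof of the maximum principle

**Proof of Lemma 3.1.** (a) We first show that, for $i\ne r$,

$$\Big(1+\sum_{j\in\partial i}\sinh^2\theta_{ij}\Big)C_i\le\sum_{j\in\partial i}\sinh\theta_{ij}\cosh\theta_{ij}\;C_j .\tag{6}$$

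Let $\mathbb E'$ refer to the model with $i$ deleted, and put $t_j=\tanh\theta_{ij}$. For $U\subseteq\partial i$, Griffiths' inequalities give

$$m_U:=\mathbb E'\Big[x_r\prod_{j\in U}t_jx_j\Big]\ge0 .$$

Expand the weight $\prod_{j\in\partial i}(1+t_jx_ix_j)$ and sum over $x_i$. With a common normalization $z>0$, we obtain

$$zC_i=\sum_{|U|\text{ odd}}m_U,\qquad zC_j=\sum_{|U|\text{ odd}}m_U\big(t_j^{-1}\mathbf 1_{j\in U}+t_j\mathbf 1_{j\notin U}\big)\quad(j\in\partial i).$$

For the second identity, each even set in the expansion has been reindexed by its symmetric difference with $\{j\}$.

Multiplying the last bracket by $\sinh\theta_{ij}\cosh\theta_{ij}$ gives $\sinh^2\theta_{ij}+\mathbf 1_{j\in U}$. So the right side of (6) minus the left side equals

$$z^{-1}\sum_{|U|\text{ odd}}(|U|-1)\,m_U\ge0 .$$

This proves (6). It implies $C_i\le\kappa_i\max_{j\in\partial i}C_j$, where

$$1-\kappa_i=\frac{1-\frac12\sum_{j\in\partial i}(1-e^{-2\theta_{ij}})}{1+\sum_{j\in\partial i}\sinh^2\theta_{ij}}\ge\frac{1-\frac\Delta2(1-e^{-2\theta})}{1+\Delta\sinh^2\theta}=1-\kappa>0 .$$

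Choose $i\notin T\cup\{r\}$ with $C_i$ largest. Since $r\notin\partial i$, we get $C_i\le\kappa\max(C_i,\max_{s\in T}C_s)$. As $\kappa<1$, the claim follows.

(b) For all real $b$, we have $\tanh(b+\theta_{ij})-\tanh(b-\theta_{ij})\le2t$. Hence the function

$$t\sum_{j\in\partial i}x_j-\tanh\Big(h_i+\sum_{j\in\partial i}\theta_{ij}x_j\Big)$$

is nondecreasing. The subtracted term is the conditional mean of $x_i$ given the other spins. Taking the covariance with $x_r$ and using FKG gives $C_i\le t\sum_{j\in\partial i}C_j$. Conclude as in (a). ∎

### 3.3 Failure of all convex calibrated losses

We study one copy of the toy example, on the vertices $\{r,i\}\cup S$. Here $\nu$ is the star with center $i$ and coupling $\theta$, possibly with fields. Let $\mu_\alpha$ be the law obtained by attaching $r$ to $S$ with coupling $\alpha\ge0$ and $h_r=0$. Put $M=\sum_{s\in S}x_s$.

Let $J=S$, or $J=S\cup\{0\}$ if there is an intercept. Write the least-squares decomposition under $\nu$ as

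$$x_i=\sum_{j\in J}b_jx_j+\xi,\qquad\mathbb E_\nu[\xi x_j]=0\quad(j\in J),$$

and set $\kappa_\nu=\sum_{s\in S}b_s$. Because $\nu$ has full support, the Gram matrix of $(x_j)_{j\in J}$ is positive definite and $\xi\not\equiv0$. At zero field, symmetry gives $\kappa_\nu=\Delta\,\mathbb E_\nu[x_iM]/\mathbb E_\nu M^2=\kappa$.

Call a sample *good* if there are a convex calibrated loss, a $\lambda\ge0$, and a vector $w$ supported in $J$ and positive on $S$, such that

$$\hat g_s(w)=\lambda\quad(s\in S),\qquad\hat g_i(w)\le\lambda,\qquad\hat g_0(w)=0\ \text{ if }0\in J .$$

Let $q(\alpha,n)$ be the probability that the sample is not good. By (3), goodness is necessary for success at $r$. It depends only on the spins of this copy, and different copies are independent. Hence

$$P_{\rm orac}(n)\le\big(1-q(\alpha,n)\big)^m.\tag{7}$$

Moreover, $q(\alpha,n)>0$ for each $n$. Indeed, if $y_s=-1$ in every observation for some $s\in S$, then $\hat g_s<0$ for every loss and every $w$.

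Let $\hat\mu$ be the empirical law of the copy, and put

$$D=\hat\mu-\mu_\alpha,\qquad D[f]=\sum_xf(x)D(x),\qquad Y=\sum_x|D(x)|,\qquad a=\alpha+Y .$$

The next lemma linearizes the optimality conditions uniformly in the loss. All its constants, including those in $O(\cdot)$, depend only on $\nu$.

**Lemma 3.3.** *There are $c,C>0$ with the following property. Suppose $a\le c$ and the sample is good, with witnesses $\varphi,\lambda,w$. Then $\lambda\le Ca$, and for $f=\xi$ or $f=x_j$ with $j\in J$,*

$$\hat{\mathbb E}\big[x_rf\,\psi(\langle w,y\rangle)\big]=\mathbb E_\nu\big[f\,\langle w^*-w,x\rangle\big]+D[x_rf]+O\big(a(\lambda+Y)\big).\tag{8}$$

*In particular,*

$$D[x_r\xi]\le(1-\kappa_\nu)\lambda+Ca(\lambda+Y).\tag{9}$$

**Proof of Theorems 2.2 and 2.5(b).** Suppose first that $\kappa_\nu>1$. Fix $\alpha\in(0,\theta]$ so small that

$$2\alpha\le c,\qquad 2C\alpha<\min\big(\kappa_\nu-1,\ \max|\xi|\big).$$

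By (9), a good sample with $Y\le\alpha$ satisfies $D[x_r\xi]\le2C\alpha Y$. Neither the loss nor the penalty appears in this condition.

Among signed measures $D$ of total mass zero, those violating the condition form an open cone. The cone is nonempty: take a point mass at a maximizer of $x_r\xi$, and subtract the point mass at the same configuration with $x_r$ flipped.

As $n\to\infty$, $\sqrt nD$ converges in law to a Gaussian with full support on the signed measures of mass zero. Also $\mathbb P(Y\le\alpha)\to1$. Hence $\liminf_nq(\alpha,n)>0$. Each term is positive, so $q:=\inf_nq(\alpha,n)>0$, and (7) gives the required bound.

It remains to arrange that $\kappa_\nu>1$. For Theorem 2.2 this follows from (1).

For Theorem 2.5(b), put $h_i=-(\Delta-1)\theta$ and $h_s=h$ for $s\in S$. Then $\mathbb E_\nu[x_i\mid x_S]$ equals $t$ when $M=\Delta$, and $-t$ when $M=\Delta-2$. As $h\to\infty$,

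$$\nu(M=\Delta-2)=\Theta(e^{-2h}),\qquad\nu(M<\Delta-2)=O(e^{-4h}).$$

Therefore $\kappa_\nu=\Delta\operatorname{Cov}_\nu(x_i,M)/\operatorname{Var}_\nu M\to\Delta t>1$, and any large fixed $h$ will do. ∎

**Proof of Theorem 2.3.** Let $v=\mathbb E_\nu[x_sM]=1+(\Delta-1)t^2$. Consider a good sample with $a\le c$. Averaging (8) over $f=x_s$, $s\in S$, and using $w_s>0$, we obtain

$$\lambda\le v\alpha+D[x_rM/\Delta]+O(a^2).$$

Insert this into (9). We have $1-\kappa>0$, $\xi=x_i-\kappa M/\Delta$ and $(1-\kappa)v=(1-t)\gamma\le\gamma$. Thus

$$D[F]\le\gamma\alpha+O(a^2),\qquad F:=x_r(x_i-M/\Delta).\tag{10}$$

Under $\mu_0$, the variance of $F$ is $(1-t)^2+(1-t^2)/\Delta>1/4$.

Fix $A\ge0$, and let $\bar\Phi$ be the standard normal tail. Take any sequence with $\alpha\to0$, $n\to\infty$ and $n\gamma^2\alpha^2\le A$. Along it, $\sqrt n\,a^2\to0$ in probability. By (10) and the central limit theorem for bounded triangular arrays,

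$$\liminf q(\alpha,n)\ge\bar\Phi(2\sqrt A).$$

The case $\alpha=A=0$, together with the positivity of each term, shows that $q_0:=\inf_nq(0,n)>0$. For fixed $n$, we have $q(\alpha,n)\to q(0,n)$ as $\alpha\to0$.

Every sequence of sample sizes has a subsequence that is constant or tends to infinity. Hence, for all sufficiently small $\alpha$,

$$q(\alpha,n)\ge\tfrac12\min\big\{q_0,\ \bar\Phi(2\sqrt A)\big\}\qquad\text{for all }n\le A/(\gamma\alpha)^2 .$$

Choose $A=(\log p)/16$. The right side is then $p^{-1/8+o(1)}$ as $p\to\infty$, and (7) completes the proof. ∎

#### 3.3.1 Proof of the linearization lemma

**Proof of Lemma 3.3.** We first show that $w$ is small. By convexity, $\tau\mapsto\langle w,\hat g(\tau w)\rangle$ is nonincreasing. At $\tau=1$ it equals $\lambda\sum_{s\in S}w_s\ge0$. So $u=w/\max(1,\|w\|_1)$ satisfies $\langle u,\hat g(u)\rangle\ge0$.

Put $z=\langle u,x\rangle\in[-1,1]$. By (2), $\rho\ge e^{-1}$ and $\psi\le e^2$ on $[-1,1]$. Also $\|\hat\mu-\mu_0\|_1=O(a)$. Applying (4) to $\mu_0$ gives

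$$0\le\langle u,\hat g(u)\rangle\le-\mathbb E_\nu[\rho(z)\,z\sinh z]+O(a)\|u\|_1\le-c_1\|u\|_1^2+O(a)\|u\|_1,$$

where $c_1>0$ comes from the Gram matrix. Thus $\|u\|_1=O(a)$. For small $c$ this is less than one, so $u=w$.

By (2), both $\rho(\langle w,x\rangle)$ and $\psi(\langle w,y\rangle)$ equal $1+O(a)$, uniformly in the loss. Let $d=w^*-w$. It is supported in $J$, with $\|d\|_1=O(a)$. Split $\hat\mu=\mu_\alpha+D$ and apply (4), noting that $Z_r=1+O(\alpha^2)$. This gives (8) with the error term $O(a(\|d\|_1+Y))$.

For $f=x_j$ with $j\in J$, the left side of (8) is $\lambda$ or $0$. This shows that $\lambda=O(a)$. Inverting the Gram matrix also gives

$$\|d\|_1=O(\lambda+Y)+O(a\|d\|_1).$$

For small $c$ we conclude that $\|d\|_1=O(\lambda+Y)$, which proves (8).

For $f=\xi$, the left side of (8) is $\hat g_i-\kappa_\nu\lambda\le(1-\kappa_\nu)\lambda$. The first term on the right vanishes by orthogonality. This proves (9). ∎

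### 3.4 Equal couplings and non-convex losses

For a fixed model we use the classical incoherence criterion; compare [ZY] and [BM, Lemma 4.1]. By (4), the population Hessian at $w^*$ is

$$Q=Z_r^{-1}\,\mathbb E_\nu\big[\rho(\langle w^*,x\rangle)\,xx^{\mathsf T}\big]\succ0 .$$

For $j\notin S\cup\{r\}$, let $I_j=Q_{jS}Q_{SS}^{-1}\mathbf 1$, with $I_j=0$ if $S$ is empty. Appendix B proves the version we need, which allows non-convex losses.

**Lemma 3.4.** *Fix a zero-field ferromagnet, a vertex $r$, and a calibrated loss with $\rho(z)\ge e^{-|z|}$. Let $\lambda_n\to0$.*

*(a) If all $|I_j|<1$ and $\sqrt n\lambda_n\to\infty$, then with probability tending to one the minimizer is unique and correct.*

*(b) If some $I_j>1$, a correct minimizer exists with probability at most $1/2+o(1)$.*

**Proof of Proposition 2.4.** Let $r,i$ be the hubs. By symmetry,

$$I_i=\Delta\,\frac{\mathbb E_\nu[\rho(\theta M)\,M\tanh(\theta M)]}{\mathbb E_\nu[\rho(\theta M)\,M^2]}.$$

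For $\rho=1$ this is $\kappa$, which exceeds one when $\theta>\theta_{\rm uniq}$.

In general, $I_i$ is an average of $\Delta\tanh(\theta M)/M$ with weights proportional to $\rho(\theta M)M^2\nu$. The averaged function and $1/\cosh(\theta M)$ are both strictly decreasing in $|M|$. Since $\Delta\ge3$, $|M|$ takes at least two nonzero values. Chebyshev's association inequality therefore gives $I_i>\kappa$ for the logistic loss. So $I_i>1$ for all $\theta\ge\theta_{\rm uniq}$, and by continuity also slightly below. Apply Lemma 3.4(b). ∎

**Proof of Theorem 2.6.** The idea is that $I_j$ is a fitted value at the all-plus configuration, and this loss forces the fit to be nearly exact there.

Assume $S\ne\emptyset$. Let $f(x_S)=\mathbb E_\nu[x_j\mid x_S]$. This function is odd, and $|f|\le\tanh(\Delta\theta)$. Let $\pi$ be the law on $x_S$ proportional to $\nu(x_S)\cosh(K\langle w^*,x\rangle)$. Then $b=Q_{SS}^{-1}Q_{Sj}$ minimizes $\mathbb E_\pi(f-\langle b,x_S\rangle)^2$, and $I_j=\langle b,\mathbf 1\rangle$.

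Put $\pi_1=\pi(x_S=\pm\mathbf 1)$. Griffiths' inequalities give $\nu(x_S=\pm\mathbf 1)\ge2^{1-\Delta}$. Every other configuration has $|\langle w^*,x\rangle|\le\|w^*\|_1-2\alpha$. Hence

$$(1-\pi_1)/\pi_1\le2^\Delta e^{-2K\alpha}.$$

The competitor $b'=f(\mathbf 1)\mathbf 1/|S|$ fits exactly at $\pm\mathbf 1$ and has error at most $2$ elsewhere. By optimality of $b$, we get $\pi_1(f(\mathbf 1)-I_j)^2\le4(1-\pi_1)$. Therefore

$$|I_j|\le\tanh(\Delta\theta)+2^{1+\Delta/2}e^{-K\alpha}<1 .$$

Apply Lemma 3.4(a) at each vertex. ∎

## Appendix A. Uniform concentration of the gradient

**Proof of Lemma 3.2.** For $k\ge0$, there are at most $p^{k+2}$ choices of the vertex $r$ and a monomial $y_jy_{j_1}\cdots y_{j_k}$. Each monomial takes values $\pm1$. By Hoeffding's inequality, all their empirical means are within

$$\sqrt{2(k+2)\log(2p/\delta)/n}$$

of their expectations, except with probability $2(\delta/2)^{k+2}$. These probabilities sum over $k$ to at most $\delta$.

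On the remaining event, expand $y_je^{-\langle w,y\rangle}$ in its power series. For $\|w\|_1\le R$,

$$|\hat g_j(w)-g_j(w)|\le\sqrt{\frac{2\log(2p/\delta)}n}\ \sum_{k\ge0}\frac{R^k}{k!}\sqrt{k+2}.$$

By Jensen's inequality for the Poisson law, the sum is at most $e^R\sqrt{R+2}$. ∎

## Appendix B. The incoherence criterion for a fixed model

**Proof of Lemma 3.4.** With probability tending to one, the empirical frequency of every configuration is within a factor two of its probability. The empirical loss is a sum, over configurations of $V\setminus r$, of terms $\pi_+\varphi(z)+\pi_-\varphi(-z)$. Here $z=\langle w,x\rangle$, and $\pi_\pm$ are the frequencies with $x_r=\pm1$.

The derivative of such a term is $\rho(z)(\pi_-e^z-\pi_+e^{-z})$. Since $\rho(z)\ge e^{-|z|}$, the term grows at least linearly as $|z|\to\infty$, uniformly on this event. So minimizers exist and lie in a fixed ball.

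By (4), $\langle w^*-w,g(w)\rangle>0$ for $w\ne w^*$. The population loss thus increases strictly along every ray from $w^*$. By uniform convergence on the ball, all global minimizers tend to $w^*$ in probability. The same holds for minimizers of the problem restricted to vectors supported in $S$.

Let $w$ be a restricted minimizer. With probability tending to one it is positive on $S$, so $\hat g_S(w)=\lambda_n\mathbf 1$. Taylor's formula gives $\hat g(w)=\hat g(w^*)+(Q+o_P(1))(w^*-w)$. Eliminating $w^*-w$ yields, uniformly over restricted minimizers,

$$\hat g_j(w)=I_j\lambda_n+\zeta_j+o_P(\lambda_n+n^{-1/2}),\qquad\zeta_j=\hat g_j(w^*)-Q_{jS}Q_{SS}^{-1}\hat g_S(w^*).$$

The matrix $\mathbb E[\psi(\langle w^*,y\rangle)^2yy^{\mathsf T}]$ is positive definite. Hence $\sqrt n\zeta_j$ has a centered, nondegenerate normal limit.

In case (a), with probability tending to one, $|\hat g_j(w)|<\lambda_n$ for all $j\notin S$. Then $w$ satisfies the first-order conditions of the full problem. Also with probability tending to one, the objective is strictly convex on a fixed small ball around $w^*$ that contains $w$ and all global minimizers. So $w$ is the unique global minimizer.

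In case (b), a correct minimizer is a restricted minimizer with $\hat g_j(w)\le\lambda_n$. This forces $\sqrt n\zeta_j\le o_P(1)$, an event of probability at most $1/2+o(1)$. ∎
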